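\documentclass{article}

\usepackage[colorlinks, linkcolor=blue, citecolor=blue]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=1in,bottom=1in,left=1in,right=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\SU}{SU}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Stability of the bispectrum at randomly perturbed spherical functions,\\ with an application to the missing wedge}
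\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The invariants of degree at most three determine the $\SO(3)$ orbit of a generic band-limited function on three concentric spheres. This paper asks how stably they do so. Take any real signal on $R\geq 1$ shells whose band limit $L$ exceeds an absolute constant, and add a Gaussian perturbation of size $\delta$ to one shell. We prove that, with high probability, these invariants have a global Lipschitz inverse at the perturbed signal. The Lipschitz constant is polynomial in $L$, $R$, $1/\delta$ and the norm of the signal, whereas earlier bounds were quasi-polynomial. This allows us to remove the band limit: almost every function in a Sobolev space, in the sense of prevalence, is determined by the same invariants, with H\"older stability on bounded sets.

We then treat the missing wedge of cryo-electron tomography. If the tilt range exceeds $\pm45^\circ$, the wedge changes these bounds only by a constant factor. In that range a perturbed band-limited signal can be recovered in polynomial time from uniformly rotated observations, and their number has the optimal dependence $\sigma^6$ on the noise level. For every tilt range below $\pm45^\circ$ we construct a smooth chiral signal whose observations have the same law as those of its mirror image.
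\end{abstract}

\section{Introduction}

In multi-reference alignment (MRA), a signal is observed many times, each time after an unknown group action and with additive noise. When the noise is strong, the number of observations needed is governed by the lowest degree of invariants that determine the orbit~\cite{abbe,bandeira}. The action of $\SO(3)$ on functions on concentric spheres is a model for subtomogram averaging in cryo-electron tomography (cryo-ET). For this action, Bendory, Edidin, Katz and Kreymer~\cite{bekk} showed that the invariants of degree at most three suffice for a generic band-limited signal on three shells. The invariants of degree three are known as the bispectrum. The method of~\cite{bekk} is frequency marching, in which each frequency is obtained from the lower ones by solving a linear system.

A theorem about generic orbits does not say how accurately the invariants must be known. The experiments in~\cite{bekk} suggest that each linear system is well conditioned. However, each system is built from the solutions of the previous ones, so errors could still grow exponentially with the band limit $L$. For randomly perturbed signals, Liu and Moitra~\cite{lm} reduced the number of rounds in which errors compound to $O(\log L)$. This gives an amplification of order $L^{O(\log L)}$, and they left a polynomial bound open. The difference matters beyond computation. Actual densities have no band limit, and passing to the limit $L\to\infty$ with a power rate requires a polynomial bound.

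In this work, we prove that the bispectrum is polynomially stable at randomly perturbed signals (Theorem~\ref{thm.main}). No invariant of degree greater than three is used, and a single shell is enough once $L$ is large. We deduce H\"older stability for almost every Sobolev function (Theorem~\ref{thm.sobolev}). We also show that both results survive the missing wedge of cryo-ET when the tilt range exceeds $\pm45^\circ$ (Theorem~\ref{thm.wedge}).

The main idea is to march on operators instead of on coefficients. Let $v$ be an approximate null vector of the linearized bispectrum at a signal $\varphi$. Using a sparse set of frequencies, we write the component of $v$ at frequency $c$ as $v^c\approx X_c\varphi^c$. The operators $X_c$ depend on few parameters and do not involve the other coefficients of $\varphi$. Since those coefficients are random, an equation that holds at $\varphi$ must hold on a subspace of small codimension. We then bound most of the singular values of the $X_c$ by induction on the scale. Each of the $O(\log L)$ rounds of this induction costs a factor of $9$, and polynomial factors are lost only a bounded number of times.

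The results are stated in Section~\ref{sec:results}. Section~\ref{sec:tools} contains the background and a small-ball estimate. Section~\ref{sec:linear}, the core of the paper, treats the linearized problem, and Section~\ref{sec:low} treats the lowest frequencies. The stability theorems are proved in Section~\ref{sec:proofs}, and the missing wedge is the subject of Section~\ref{sec:wedge}.

\section{Problem formulation and statement of results}\label{sec:results}

\subsection{Formulation of the problem}

Let $H_\ell\subset\mathbf L^2(S^2)$ be the space of real spherical harmonics of degree $\ell$, which has dimension $d_\ell=2\ell+1$. Put
\[
U_L=\bigoplus_{\ell=0}^L H_\ell,\qquad V_L=(U_L)^R .
\]
A signal $f\in V_L$ consists of $R$ shells $f[1],\dots,f[R]$, with components $f^\ell[r]\in H_\ell$. We write $f_{\leq n}$ for its truncation to frequencies at most $n$. Signals are compared up to rotation:
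\[
\dist(f,f')=\min_{g\in\SO(3)}\|g\cdot f-f'\| .
\]
The invariants of degree at most three are collected in the moments
\[
M_k(f)=\int_{\SO(3)}(g\cdot f)^{\otimes k}\,dg,\qquad \Phi(f)=\big(M_1(f),M_2(f),M_3(f)\big),
\]
which we measure in the Hilbert--Schmidt norm. These definitions also make sense for square-integrable signals with no band limit. The moments of a truncation, or of a subset of the shells, are orthogonal projections of the moments of $f$.

A \emph{$\delta$-perturbation} of a vector $x_0$ in a Euclidean space is $x_0+\delta\zeta$, where $\zeta$ is a standard Gaussian vector.

\subsection{Main results}

\begin{thm}\label{thm.main}
There are absolute constants $L_1$ and $C$ with the following property. Let $L\geq L_1$, $R\geq1$, $0<\delta\leq1$ and $f_0\in V_L$, and let
\[
\Lambda\geq\max\{L,\ R,\ \|f_0\|,\ 1/\delta\}.
\]
Let $f$ be obtained from $f_0$ by a $\delta$-perturbation of the first shell. Then, with probability at least $1-1/\Lambda$,
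\[
\dist(f,f')\leq\Lambda^C\,\|\Phi(f)-\Phi(f')\|\qquad\text{for every } f'\in V_L .
\]
\end{thm}

The signal $f_0$ is arbitrary. It may be symmetric, or vanish at many frequencies. The competitor $f'$ need not be generic or close to $f$. If the other shells are also perturbed, independently of the first, one can condition on them. A lower bound on $L$ is unavoidable for $R=1$, since there are too few invariants at small band limits~\cite{bandeira}.

To remove the band limit, let $R\in\{1,2,\dots,\infty\}$ and $s>0$. Let $W^s$ be the space of signals with
\[
\|f\|_s^2=\sum_{\ell\geq0}\sum_{r=1}^R(\ell+r)^{2s}\|f^\ell[r]\|^2<\infty .
\]
For finite $R$ this is the Sobolev space of order $s$ on $R$ spheres. For $R=\infty$ it is a space of functions on $\R^3$, expanded in an orthonormal radial basis.

\begin{thm}[No band limit]\label{thm.sobolev}
For every $s>0$ there is $\alpha>0$ with the following property. Let $f_0\in W^s$, and let $f$ be obtained by adding $\sum_\ell(1+\ell)^{-s-2}\zeta^\ell$ to its first shell, where the $\zeta^\ell\in H_\ell$ are independent standard Gaussian vectors. Then almost surely $f\in W^s$, and:
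\begin{enumerate}
\item[(i)] every square-integrable $f'$ with $\Phi(f')=\Phi(f)$ is a rotation of $f$;
\item[(ii)] for every $\rho>0$ there is $K=K(f,\rho)$ such that
\[
\dist(f,f')\leq K\,\|\Phi(f)-\Phi(f')\|^{\alpha}\qquad\text{whenever } \|f'\|_s\leq\rho .
\]
\end{enumerate}
\end{thm}

The law of the perturbation does not depend on $f_0$. Thus (i) and (ii) hold for almost every $f\in W^s$ in the sense of prevalence~\cite{hsy}. With a quasi-polynomial constant in Theorem~\ref{thm.main}, the same proof would not give a H\"older modulus.

A tilt series with angles in $[-\theta,\theta]$ measures the Fourier transform of a particle only in the directions
\[
\Omega_\theta=\{x\in S^2:\ |x_3|\leq|x_1|\tan\theta\}.
\]
The complement of $\Omega_\theta$ is the missing wedge, and we set $\Omega_{90^\circ}=S^2$. Let $\Pi_\theta$ restrict every shell to $\Omega_\theta$. The observable moments are
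\[
\Phi_\theta(f)=\Big(\int_{\SO(3)}\big(\Pi_\theta(g\cdot f)\big)^{\otimes k}dg\Big)_{k=1,2,3}.
\]

\begin{thm}[The missing wedge]\label{thm.wedge}
\leavevmode
\begin{enumerate}
\item[(i)] If $\theta>45^\circ$, there is $c_\theta>0$, depending only on $\theta$, such that
\[
\|\Phi_\theta(f)-\Phi_\theta(f')\|\geq c_\theta\|\Phi(f)-\Phi(f')\|
\]
for all square-integrable $f,f'$ on any number of shells. Hence Theorems~\ref{thm.main} and~\ref{thm.sobolev} hold with $\Phi_\theta$ in place of $\Phi$, up to a factor depending on $\theta$.
\item[(ii)] If $\theta<45^\circ$, there is a smooth signal $f$ on three shells, with mirror image $f'(x)=f(-x)$, such that $M_3(f)\neq M_3(f')$, but $\Pi_\theta(g\cdot f)$ and $\Pi_\theta(g\cdot f')$ have the same law for uniformly random $g\in\SO(3)$.
\end{enumerate}
\end{thm}

\subsection{Applications to sample complexity}

Consider $m$ observations
\begin{equation}\label{eq:mra}
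y_i=\Pi_\theta(g_i\cdot f)+\sigma\nu_i,\qquad i=1,\dots,m .
\end{equation}
Here the $g_i$ are uniform on $\SO(3)$, the $\nu_i$ are standard Gaussian vectors in $\Pi_\theta V_L$, all of them are independent, and $\sigma$ is known. The case $\theta=90^\circ$ is the usual MRA model. We count arithmetic operations on real numbers, and regard the Clebsch--Gordan coefficients and the matrix of $\Pi_\theta$ as given.

\begin{corollary}\label{cor.samples}
Let $f$ and $\Lambda$ be as in Theorem~\ref{thm.main}, and let $\theta>45^\circ$ and $0<\epsilon\leq1$. There is an algorithm which, given $\Lambda$, $\epsilon$ and
\[
m\geq C_\theta\,\Lambda^C\,(1+\sigma)^6\,\epsilon^{-2}
\]
observations from~\eqref{eq:mra}, returns $\widehat f$ with $\dist(\widehat f,f)\leq\epsilon$ with probability at least $1-2/\Lambda$. Its running time is polynomial in $m$, $\Lambda$ and $1/\epsilon$.
\end{corollary}

The power $\sigma^6$ cannot be improved. The first two moments do not change when one frequency is rotated on its own, so for small $\epsilon$ order $\sigma^6$ observations are necessary as $\sigma\to\infty$, even with no wedge~\cite{abbe,bandeira}.

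\subsection{Implications for structural biology}

A real density is described on each Fourier shell by one real function, the sum of the real and imaginary parts of its transform. Tilt series commonly cover about $\pm60^\circ$, which is within the range of Theorem~\ref{thm.wedge}(i). In the model~\eqref{eq:mra}, the missing wedge therefore costs only a constant factor in our bounds, at every resolution.

We note the limits of these results. The constants $L_1$ and $C$ are very large, and we make no claim about practical running times. Our algorithm adds a correction step to frequency marching, and we do not prove that marching without it is polynomially stable. The signal in Theorem~\ref{thm.wedge}(ii) is special, and we do not decide whether perturbed signals can be recovered stably when $\theta\leq45^\circ$. Particles are assumed to be centered and uniformly oriented.

\subsection{Related work}

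Frequency marching over $\SO(3)$ was proposed in~\cite{bandeira}, and~\cite{bekk} gives the generic guarantee for three shells. For one shell and $L\geq10$, Fan et al.~\cite{fan} proved that $\Phi$ determines a generic orbit up to a finite list. We use their theorem in Section~\ref{sec:low}.

The closest work is that of Liu and Moitra~\cite{lm}. They recover a $\delta$-perturbed signal from $(L/\delta)^{O(\log L)}\mathrm{poly}(\sigma,1/\epsilon)$ observations, using invariants of higher degree for the lowest frequencies. We take from them the perturbation model, the exhaustive search over the lowest frequencies, and the use of geometrically growing strides. Lemma~\ref{lem.anchor} is a sparse version of their Lemma~5.6, with a different proof.

Turning an equality of bispectra into a family of operators that respects tensor products goes back to Kakarala~\cite{kakarala}, who worked under rank assumptions on the Fourier coefficients. Refining all known frequencies whenever a new one is added is a familiar numerical strategy~\cite{barnett}. It was recently applied to the spherical bispectrum, without a guarantee, in~\cite{mathe}.

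Theorem~\ref{thm.wedge}(i) rests on the same principle as the results of~\cite{projections} for tomographic projections: a moment of order $k$ is visible if any $k$ directions can be measured together. Generic recovery from projected third moments is studied in~\cite{cryoem,weicht}.

\section{Invariant tensors and a small-ball estimate}\label{sec:tools}

\subsection{Invariants of degree three}

If $|a-b|\leq c\leq a+b$, the invariant trilinear forms on $H_a\times H_b\times H_c$ form a line. Let $T_{abc}$ be such a form with Hilbert--Schmidt norm one. The tensor $M_3(f)$ is the orthogonal projection of $f^{\otimes3}$ onto the invariant tensors. Hence the numbers $T_{abc}(f^a[r_1],f^b[r_2],f^c[r_3])$ are its coordinates in an orthonormal basis.

By Schur's lemma, $y\mapsto\sqrt{d_b}\,T_{abc}(\cdot,y,\cdot)$ embeds $H_b$ isometrically in $H_a\otimes H_c$. As $b$ varies, the images form an orthogonal decomposition of $H_a\otimes H_c$. The same holds with the three factors permuted. Therefore, for $x\in H_a$ and $w\in H_c$,
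\begin{equation}\label{eq.orth}
\|T_{abc}(\cdot,\cdot,w)\|_\HS^2=\frac{\|w\|^2}{d_c},\qquad
\sum_b d_b\|T_{abc}(x,\cdot,w)\|^2=\|x\|^2\|w\|^2 .
\end{equation}

A bilinear map $Q\colon E_1\times E_2\to E_3$ between Euclidean spaces is a tensor with three flattenings, each mapping one of the spaces to the tensor product of the other two. Let $\|Q\|_\fl$ be the largest of their operator norms. We use three elementary facts.
\begin{itemize}
\item $\|Q(x,y)\|\leq\|Q\|_\fl\|x\|\|y\|$.
\item Composing an argument with a linear map $X$ multiplies $\|Q\|_\fl$ and $\|Q\|_\HS$ by at most $\|X\|$.
\item Restricting an argument to a subspace of codimension $q$ lowers $\|Q\|_\HS^2$ by at most $q\|Q\|_\fl^2$.
\end{itemize}

Let $\lambda=5/4$, and divide the positive frequencies into windows $I_j=\{\ell:\lambda^j\leq\ell<\lambda^{j+1}\}$. If $a\in I_{j-2}$, $b\in I_{j-1}$ and $c\in I_j$, then $a<b<c<2a$. In particular $T_{abc}$ is defined and $d_c\leq2d_a\leq 2d_b$. For $I\subset I_{j-2}$, $I'\subset I_{j-1}$ and $w\in H_c$, define
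\[
Q_w\colon\bigoplus_{a\in I}H_a\times\bigoplus_{b\in I'}H_b\to\R^{I\times I'},\qquad
Q_w(x,y)=\big(\sqrt{d_c}\,T_{abc}(x^a,y^b,w)\big)_{a,b}.
\]

\begin{lem}\label{lem.flat}
We have $\|Q_w\|_\HS^2=|I||I'|\,\|w\|^2$ and $\|Q_w\|_\fl\leq\sqrt2\,\|w\|$.
\end{lem}

\begin{proof}
The coordinates of $Q_w$ are mutually orthogonal bilinear forms, each of norm $\|w\|$ by~\eqref{eq.orth}. This gives the Hilbert--Schmidt norm and bounds one flattening. The second identity in~\eqref{eq.orth} gives
\[
\|Q_w(x,\cdot)\|_\HS^2\leq2\sum_{a,b}d_b\|T_{abc}(x^a,\cdot,w)\|^2\leq2\|x\|^2\|w\|^2 .
\]
The remaining flattening is bounded in the same way.
\end{proof}

\subsection{A small-ball estimate}

If a linear map $Z$ has $q$ singular values at least $\tau$, and $x$ is a $\delta$-perturbation of a fixed vector, then
\begin{equation}\label{eq.linearball}
\PP(\|Zx\|\leq t)\leq\big(t/(\delta\tau)\big)^q .
\end{equation}
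Indeed, the event confines $q$ independent normal variables of variance $\delta^2$ to $[-t/\tau,t/\tau]$.

We need a bilinear version. Its proof combines Milman's argument for Dvoretzky's theorem (see~\cite{vershynin}) with restriction to subspaces, a step that is analogous to the monotonicity of analytic rank~\cite{lovett}.

\begin{lem}\label{lem.ball}
Let $Q\colon E_1\times E_2\to E_3$ be bilinear, with $\dim E_i\leq D$. Suppose that its restriction $Q'$ to a product of subspaces $S_1\times S_2$ satisfies $\|Q'\|_\fl\leq\gamma$ and $\|Q'\|_\HS^2\geq N\gamma^2$, where $\gamma>0$ and $N\geq1000$. If $x\in E_1$ and $y\in E_2$ are independent $\delta$-perturbations of fixed vectors, then
\[
\PP(\|Q(x,y)\|\leq t)\leq\Big(\frac{2D^2t}{\gamma\delta^2}\Big)^{N/500}\qquad\text{for all } t>0 .
\]
\end{lem}

\begin{proof}
We may assume that $\gamma=\delta=1$, that $2D^2t\leq1$, and that $N=\|Q'\|_\HS^2$. Then $N\leq D$. Write $Z(y)=Q'(\cdot,y)=\sum_iy_iZ_i$ in an orthonormal basis of $S_2$. The flattening bounds say that
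\[
\|Z(y)\|_\HS\leq\|y\|,\qquad\Big\|\sum Z_i^TZ_i\Big\|\leq1,\qquad\Big\|\sum Z_iZ_i^T\Big\|\leq1 .
\]
Let $k=\lfloor N/48\rfloor$, and let $F(y)$ be the Hilbert--Schmidt distance from $Z(y)$ to the maps of rank at most $k$. The function $F$ is $1$-Lipschitz.

Let $\zeta$ be a standard Gaussian vector in $S_2$. Then $\E\|Z(\zeta)\|_\HS^2=N$, and Wick's formula gives
\[
\E\tr\big(Z(\zeta)^TZ(\zeta)\big)^2=\tr\Big(\sum Z_i^TZ_i\Big)^2+\tr\Big(\sum Z_iZ_i^T\Big)^2+\sum_{i,j}\tr(Z_i^TZ_j)^2\leq3N .
\]
Here the last sum is at most $\sum_{i,j}\|Z_i^TZ_j\|_\HS^2$, which equals the second term. By Cauchy--Schwarz, the squares of the $k$ largest singular values of $Z(\zeta)$ have expected sum at most $\sqrt{3kN}\leq N/4$. So $\E F(\zeta)^2\geq3N/4$. The Gaussian Poincar\'e inequality bounds the variance of $F(\zeta)$ by $1$, and hence $\E F(\zeta)\geq0.8\sqrt N$. By Gaussian concentration, the inequalities
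\begin{equation}\label{eq.three}
F(\zeta)\geq0.5\sqrt N,\qquad\|Z(\zeta)\|_\HS\leq2\sqrt N,\qquad\|\zeta\|\leq2\sqrt D
\end{equation}
all hold with probability at least $1-3e^{-0.045N}$.

Let $k'=\lfloor N/200\rfloor$, and let $G\colon\R^{k'}\to S_2$ be a standard Gaussian matrix. The unit sphere of $\R^{k'}$ has a $\frac1{20}$-net with at most $41^{k'}\leq e^{0.019N}$ points. So we can fix $G$ such that~\eqref{eq.three} holds for $\zeta=Gu$ at every point $u$ of the net. For every unit vector $u$ it follows that $\|Z(Gu)\|_\HS\leq2.2\sqrt N$ and $\|Gu\|\leq2.2\sqrt D$, and then that $F(Gu)\geq0.39\sqrt N$. The range $S$ of $G$ therefore has dimension $k'$, and $F(y)\geq\|y\|/\sqrt D$ on $S$. Consequently, for $y\in S$, the map $Z(y)$ has at least $k+1$ singular values that are at least $\|y\|/D$.

Anderson's inequality~\cite{anderson} implies that shifting a centered Gaussian vector cannot increase the probability that it lies in a ball about the origin. Apply it first conditionally on $y$ and on the component of $x$ orthogonal to $S_1$. Apply it again in the second argument, with the subspace $S$. This gives
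\[
\PP(\|Q(x,y)\|\leq t)\leq\PP(\|Z(\zeta_2)\zeta_1\|\leq t),
\]
where $\zeta_1\in S_1$ and $\zeta_2\in S$ are independent standard Gaussian vectors. Split according to whether $\|\zeta_2\|\leq\sqrt t$ and use~\eqref{eq.linearball}. The right side is at most
\[
t^{k'/2}+(D\sqrt t)^{k+1}\leq(2D^2t)^{k'/2}.
\]
Finally, $k'/2\geq N/500$.
\end{proof}

\section{The linearized problem}\label{sec:linear}

From now on $f$, $\delta$ and $\Lambda$ are as in Theorem~\ref{thm.main}, with $\Lambda\geq100$, and $\varphi=f[1]$. The letter $C$ denotes absolute constants that may change from line to line. We write $J_n$ for the differential of $M_3\colon U_n\to U_n^{\otimes3}$ at $\varphi_{\leq n}$.

\begin{proposition}\label{prop.linear}
There is an absolute constant $L_0$ such that, with probability at least $1-\Lambda^{-2}$, the event $\cG$ of Lemma~\ref{lem.anchor} below holds and
\begin{equation}\label{eq.linear}
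\|v\|\leq\Lambda^C\big(\|v_{\leq L_0}\|+\|J_nv\|\big)\qquad\text{for all } n\leq L\text{ and all } v\in U_n .
\end{equation}
\end{proposition}

The term $\|v_{\leq L_0}\|$ accounts for infinitesimal rotations, which lie in the kernel of $J_n$.

\subsection{Anchor frequencies}

Call the elements of $\cA=\{\lfloor k^{3/2}\rfloor:k\geq1\}$ \emph{anchors}, and put $A_j=I_j\cap\cA$ and $B_j=I_j\setminus\cA$. For large $j$, the number $|A_j|$ is of order $\lambda^{2j/3}$, and
\begin{equation}\label{eq.counts}
\beta_j:=|B_{j-2}||B_{j-1}|\geq\lambda^{2j}/40,\qquad
e_j:=\sum_{i=j-4}^{j-1}\sum_{\ell\in A_i}d_\ell\leq C\lambda^{5j/3}.
\end{equation}
We fix a large absolute constant $j_0$ and set $L_0=\max I_{j_0-1}$. We also put $\eta=\Lambda^{-K}$, where $K$ is a large absolute constant. Until the last line of this section, the constants $C$ depend on neither $j_0$ nor $K$.

For $w\in H_c$ with $c\in I_j$, let $Q^A_w$ and $Q^B_w$ denote the map $Q_w$ with $(I,I')=(A_{j-2},A_{j-1})$ and with $(I,I')=(B_{j-2},B_{j-1})$, respectively. These maps ignore the components of their arguments at other frequencies. Define
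\[
P_c(\varphi)\colon H_c\to\R^{A_{j-2}\times A_{j-1}},\qquad P_c(\varphi)w=Q^A_w(\varphi,\varphi).
\]
This is the matrix of one step of frequency marching, using anchors only. We abbreviate it to $P_c$, and write $P_c^+$ for its pseudo-inverse. In every application of Lemma~\ref{lem.ball} we take $D=4\Lambda^2$.

\begin{lem}\label{lem.anchor}
Let $\cG$ be the event that $\|f\|\leq4\Lambda$ and that $\sigma_{\min}(P_c)\geq\Lambda^{-8}$ for all $c$ with $\lambda^{j_0-2}\leq c\leq L$. Then $\PP(\cG)\geq1-2\Lambda^{-3}$.
\end{lem}

\begin{proof}
The bound on $\|f\|$ fails with probability at most $e^{-\Lambda^2/2}$. When it holds, $\|P_c\|\leq\Lambda^3$. Take a $\Lambda^{-11}$-net of the unit sphere of $H_c$ with at most $\Lambda^{12d_c}$ points. If $\sigma_{\min}(P_c)<\Lambda^{-8}$, then some point $w$ of the net has $\|P_cw\|\leq2\Lambda^{-8}$.

By Lemmas~\ref{lem.flat} and~\ref{lem.ball}, for each $w$ this has probability at most $\Lambda^{-N/500}$, where $N=|A_{j-2}||A_{j-1}|/2$. Now $N$ is of order $\lambda^{4j/3}$, while $d_c$ is of order $\lambda^j$. For large $j_0$, the union over the net thus has probability at most $\Lambda^{-4}$. Sum over $c$.
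\end{proof}

Let $u\in\bigoplus_{\ell\in\cA}H_\ell$. For $\lambda^{j_0-2}\leq c\leq L$, define an operator on $H_c$ by
\[
X_c(u)z=-P_c^+\big(Q^A_z(u,\varphi)+Q^A_z(\varphi,u)\big).
\]
It is linear in $u$ and involves $\varphi$ only at anchors. On $\cG$ we have $\|X_c(u)\|\leq\Lambda^{10}\|u\|$. Write $X(u)\varphi=(X_c(u)\varphi^c)_c$, and $X^j(u)=\bigoplus_{c\in B_j}X_c(u)$.

For $j\geq j_0$, $c\in I_j$ and $z,w\in H_c$, define the residual
\[
E_c(u;z,w)=Q^B_w(\varphi,\varphi)+Q^B_z(X(u)\varphi,\varphi)+Q^B_z(\varphi,X(u)\varphi).
\]
If $I_j\subset[0,L]$, define also a linear map on $\bigoplus_{c\in B_j}H_c$ by
\[
Y^j(u)z=\big(E_c(u;z^c,X_c(u)z^c)\big)_{c\in B_j}.
\]
Both $E_c$ and $Y^j$ involve only the $e_j$ coordinates of $u$ at the anchors in $I_{j-4},\dots,I_{j-1}$. The map $Y^j(u)$ is linear in $u$, and it does not involve $\varphi^c$ for $c\in B_j$.

\begin{lem}\label{lem.consistent}
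Assume $\cG$. Let $v\in U_n$, and let $u$ be its restriction to the anchors. Then
\[
\|E_c(u;\varphi^c,v^c)\|\leq\Lambda^C\|J_nv\|,\qquad\|Y^j(u)\varphi\|\leq\Lambda^C\|J_nv\|
\]
for $L_0<c\leq n$, and for $j\geq j_0$ with $I_j\subset[0,n]$.
\end{lem}

\begin{proof}
For $*\in\{A,B\}$, the vector
\[
Q^*_{v^c}(\varphi,\varphi)+Q^*_{\varphi^c}(v,\varphi)+Q^*_{\varphi^c}(\varphi,v)
\]
consists of distinct coordinates of $J_nv$, multiplied by $\sqrt{d_c}$. So its norm is at most $\Lambda\|J_nv\|$. Taking $*=A$ and applying $P_c^+$ gives
\[
\|v^c-X_c(u)\varphi^c\|\leq\Lambda^9\|J_nv\|\qquad(\lambda^{j_0-2}\leq c\leq n).
\]
Now take $*=B$. Replacing $v$ by $X(u)\varphi$ in the last two terms gives the first bound. Replacing it in all three terms and summing over $c\in B_j$ gives the second.
\end{proof}

\subsection{Two uniform estimates}

Put
\[
q_j=\lfloor\lambda^{2j}/1000\rfloor,\qquad\tau_j=9^j\eta^{1/4}.
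\]
We call an operator on $\bigoplus_{c\in B_j}H_c$ \emph{$\tau$-small} if at most $q_j$ of its singular values exceed $\tau$. The next lemma is the marching step. The point is that the factor $8$ does not depend on $\Lambda$.

\begin{lem}\label{lem.step}
Let $j\geq j_0$ and $c\in I_j$ with $c\leq L$. On $\cG$, outside an event of probability at most $\eta$, the following holds. If $\|u\|\leq1$ and both $X^{j-2}(u)$ and $X^{j-1}(u)$ are $\tau_{j-1}$-small, then
\begin{equation}\label{eq.step}
\|w\|\leq8\tau_{j-1}\|z\|+\eta^{-1/4}\|E_c(u;z,w)\|\qquad\text{for all } z,w\in H_c .
\end{equation}
\end{lem}

\begin{proof}
Condition on the components of $\varphi$ at the anchors. We may assume that they satisfy the bounds in $\cG$. This fixes the linear map $u\mapsto X(u)$. Write $\tau=\tau_{j-1}$. Let $\cS$ be the set of triples $(u,z,w)$ in which $u$ satisfies the hypotheses, $\|w\|=1$ and $\|z\|\leq1/(8\tau)$. By homogeneity in $(z,w)$, it suffices to show that $\|E_c\|\geq\eta^{1/4}$ on $\cS$.

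Fix a point of $\cS$. Then $E_c(u;z,w)$ is the value of the bilinear map
\[
Q(x,y)=Q^B_w(x,y)+Q^B_z(X^{j-2}(u)x,y)+Q^B_z(x,X^{j-1}(u)y)
\]
at the components of $\varphi$ in $B_{j-2}$ and in $B_{j-1}$. These are independent $\delta$-perturbations of fixed vectors.

Choose subspaces $S_1$ and $S_2$, each of codimension at most $q_j$, on which $X^{j-2}(u)$ and $X^{j-1}(u)$ have norm at most $\tau$. Restrict $Q$ to $S_1\times S_2$ and apply Lemma~\ref{lem.flat}. The first term has squared Hilbert--Schmidt norm at least $\beta_j-4q_j\geq3\beta_j/4$. Each of the other two has Hilbert--Schmidt norm at most $\sqrt{\beta_j}/8$ and flattening norm at most $\sqrt2/8$. So the restriction $Q'$ satisfies
\[
\|Q'\|_\fl\leq2,\qquad\|Q'\|_\HS^2\geq\big(\tfrac{\sqrt3}2-\tfrac14\big)^2\beta_j\geq\beta_j/3 .
\]
Lemma~\ref{lem.ball}, with $\gamma=2$ and $N=\beta_j/12$, gives for large $K$
\[
\PP\big(\|E_c(u;z,w)\|\leq2\eta^{1/4}\big)\leq(\Lambda^7\eta^{1/4})^{\beta_j/6000}\leq\eta^{\beta_j/48000}.
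\]

The set $\cS$ lies in a ball of radius $2\eta^{-1/4}$ in a space of dimension $e_j+2d_c$. A maximal $\eta$-separated subset of $\cS$ therefore has at most $\eta^{-2e_j-4d_c}$ points, and it can be chosen to depend only on the anchors. On $\cG$, the function $E_c$ is Lipschitz on $\cS$ with constant $\Lambda^C\eta^{-1/4}$. So if $\|E_c\|<\eta^{1/4}$ somewhere on $\cS$, then $\|E_c\|\leq2\eta^{1/4}$ at a point of this subset. The probability of that event is at most
\[
\eta^{\beta_j/48000-2e_j-4d_c}.
\]
By~\eqref{eq.counts}, this is at most $\eta$ when $j_0$ is large.
\end{proof}

The second lemma passes from an equation at the single vector $\varphi$ to an equation on a large subspace.

\begin{lem}\label{lem.subspace}
Let $j\geq j_0$ with $I_j\subset[0,L]$. On $\cG$, outside an event of probability at most $\eta$, the following holds. If $\|u\|\leq1$ and $\|Y^j(u)\varphi\|\leq\eta$, then $Y^j(u)$ is $\eta^{1/2}$-small.
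\end{lem}

\begin{proof}
Condition on all components of $\varphi$ outside $B_j$. This fixes the map $u\mapsto Y^j(u)$. Let $\cS$ be the set of $u$ in the unit ball for which $Y^j(u)$ is not $\eta^{1/2}$-small. For each $u\in\cS$, inequality~\eqref{eq.linearball} gives
\[
\PP\big(\|Y^j(u)\varphi\|\leq2\eta\big)\leq(2\Lambda\eta^{1/2})^{q_j}\leq\eta^{q_j/4}.
\]
On $\cG$, the linear map $u\mapsto Y^j(u)\varphi$ has norm at most $\Lambda^C\leq1/\eta$. A maximal $\eta^2$-separated subset of $\cS$ has at most $\eta^{-3e_j}$ points. Hence the conclusion fails with probability at most $\eta^{q_j/4-3e_j}$. This is at most $\eta$ when $j_0$ is large.
\end{proof}

\subsection{Proof of Proposition~\ref{prop.linear}}

With probability at least $1-2\Lambda^{-3}-2\Lambda\eta\geq1-\Lambda^{-2}$, the event $\cG$ and the conclusions of Lemmas~\ref{lem.step} and~\ref{lem.subspace} hold for all $c$ and $j$. Assume this, and suppose that some $v\in U_n$ satisfies
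\[
\|v\|=1,\qquad\|v_{\leq L_0}\|+\|J_nv\|\leq\eta^2 .
\]
Let $u$ be the restriction of $v$ to the anchors. We claim that $X^j(u)$ is $\tau_j$-small for every $j\geq j_0-2$ with $I_j\subset[0,n]$.

For $j=j_0-2$ and $j=j_0-1$, the operator $X^j(u)$ involves only $v_{\leq L_0}$. Its norm is therefore at most $\Lambda^{10}\eta^2\leq\tau_j$.

Let $j\geq j_0$, and assume the claim for $j-2$ and $j-1$. Lemma~\ref{lem.consistent} gives $\|Y^j(u)\varphi\|\leq\Lambda^C\eta^2\leq\eta$. By Lemma~\ref{lem.subspace}, there is a subspace of codimension at most $q_j$ on which $\|Y^j(u)z\|\leq\eta^{1/2}\|z\|$. For $z$ in this subspace, apply~\eqref{eq.step} to the pairs $(z^c,X_c(u)z^c)$ and take the $\ell^2$ norm over $c\in B_j$. We obtain
\[
\|X^j(u)z\|\leq8\tau_{j-1}\|z\|+\eta^{-1/4}\|Y^j(u)z\|\leq(8\tau_{j-1}+\eta^{1/4})\|z\|\leq\tau_j\|z\| .
\]
By the min--max principle $X^j(u)$ is $\tau_j$-small, which proves the claim.

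Now let $L_0<c\leq n$, say $c\in I_j$. The claim applies to $j-2$ and $j-1$, so we may use~\eqref{eq.step} with $(z,w)=(\varphi^c,v^c)$. Since $9\leq\lambda^{10}$ and $\lambda^j\leq L$, we have $\tau_j\leq\Lambda^{10}\eta^{1/4}$. Together with Lemma~\ref{lem.consistent}, this gives $\|v^c\|\leq\Lambda^C\eta^{1/4}$. Summing over $c$ yields $\|v\|\leq\Lambda^C\eta^{1/4}$, which is less than $1$ for large $K$. This contradiction proves~\eqref{eq.linear} with the constant $\eta^{-2}=\Lambda^{2K}$. \qed

\section{The lowest frequencies}\label{sec:low}

It remains to control a bounded number of frequencies. We use the following known result. For $n\geq10$ and almost every $\varphi\in U_n$, the differential of $\Phi$ at $\varphi$ has rank $\dim U_n-3$~\cite{fan}, and consequently only finitely many orbits in $U_n$ have the invariants $\Phi(\varphi)$~\cite{bandeira}. We first reduce this finite list to one orbit.

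Since $\cA$ has density zero, there is $c_0>L_0$ such that none of
\[
c_0,\ c_0+1,\ c_0+2,\ c_0+3,\qquad2c_0+1,\ 2c_0+2,\ 2c_0+3
\]
is an anchor. Set $L_1=\max\{2c_0+3,\ 5L_0+1,\ 100\}$.

\begin{lem}\label{lem.unique}
For almost every $\varphi\in U_{L_1}$, every $\varphi'\in U_{L_1}$ with $\Phi(\varphi')=\Phi(\varphi)$ is a rotation of $\varphi$.
\end{lem}

\begin{proof}
The set of $\varphi$ for which the conclusion fails is semialgebraic, hence measurable, so we may use Fubini's theorem. By Lemma~\ref{lem.anchor}, for each $c>L_0$ the polynomial $\det(P_c(\varphi)^TP_c(\varphi))$ is not identically zero. Thus $P_c(\varphi)$ is injective almost everywhere. When these maps are injective, $\varphi$ is determined by $\varphi_{\leq L_0}$ and $\Phi(\varphi)$.

Fix a typical $\varphi_{\leq L_0}$. Let $h\in U_{L_0}$ represent one of the finitely many orbits with the same invariants, other than the orbit of $\varphi_{\leq L_0}$. It suffices to show that, for almost all choices of the higher components of $\varphi$, there is no $\varphi'$ with $\varphi'_{\leq L_0}=h$ and $\Phi(\varphi')=\Phi(\varphi)$.

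Extend $h$ recursively by
\[
O_c=P_c(h)^+P_c(\varphi),\qquad h^c=O_c\varphi^c\qquad(L_0<c\leq L_1).
\]
The operator $O_c$ depends only on $\varphi_{\leq L_0}$ and on the components of $\varphi$ at anchors below $c$. Outside a null set, any such $\varphi'$ must equal $h$. Indeed, if they agree below $c$, then $P_c(h)\varphi'^c=P_c(\varphi)\varphi^c$. If $P_c(h)$ is injective, this forces $\varphi'^c=h^c$. If it is not, its range cannot contain that of $P_c(\varphi)$, and the equation has no solution for almost every $\varphi^c$.

Now fix the components at the anchors as well. Then $\Phi(h)=\Phi(\varphi)$ is a system of polynomial equations in the remaining components $\varphi^c$. It holds either on a null set or identically. Suppose that it holds identically. We will show that $h_{\leq L_0}$ is a rotation of $\varphi_{\leq L_0}$, contrary to its choice.

The second moment shows that $O_c$ is orthogonal for every non-anchor $c\in(L_0,L_1]$. For distinct such frequencies, the third moment gives
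\begin{equation}\label{eq.preserve}
T_{abc}(O_ax,O_by,O_cz)=T_{abc}(x,y,z)\qquad\text{for all } x,y,z .
\end{equation}
Identify the complexification of $H_\ell$ with the binary forms of degree $2\ell$ in variables $s,t$, on which $\SU(2)$ acts by substitution. The equivariant map $H_a\otimes H_b\to H_{a+b}$ is then a nonzero multiple of multiplication. So for $a=c_0$ and $b\in\{c_0+1,c_0+2,c_0+3\}$, equation~\eqref{eq.preserve} reads
\[
O_a(p)\,O_b(q)=O_{a+b}(pq).
\]
Let $p$ and $q$ now be nonzero forms of degrees $2a-1$ and $2b-1$. From $(sp)(tq)=(tp)(sq)$ we get
\[
\frac{O_a(sp)}{O_a(tp)}=\frac{O_b(sq)}{O_b(tq)} .
\]
All these ratios are therefore equal to one rational function $s'/t'$, where $s'$ and $t'$ are coprime forms of the same degree. This degree is positive because $O_a$ is injective. For $c_0\leq\ell\leq c_0+3$ it follows that
\[
O_\ell(s^it^{2\ell-i})=(s'/t')^i\,O_\ell(t^{2\ell}),\qquad0\leq i\leq2\ell .
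\]
Taking $i=2\ell$ shows that $(t')^{2\ell}$ divides $O_\ell(t^{2\ell})$. Hence $s'$ and $t'$ are linear, and $O_\ell$ is a scalar $\mu_\ell$ times the substitution $(s,t)\mapsto(s',t')$.

Scale this substitution to have determinant one. Since $O_\ell$ is unitary, the two singular values of the substitution are equal. So it lies in $\SU(2)$ and defines a rotation $g$. As $O_\ell$ is real, $\mu_\ell=\pm1$. By~\eqref{eq.preserve}, any three of the four signs $\mu_\ell$ have product $1$, and so all four equal $1$.

Finally, for $1\leq\ell\leq L_0$, the third moment gives
\[
T_{\ell,c_0,c_0+1}(h^\ell,g\cdot x,g\cdot y)=T_{\ell,c_0,c_0+1}(\varphi^\ell,x,y)\qquad\text{for all } x,y .
\]
By~\eqref{eq.orth}, $h^\ell=g\cdot\varphi^\ell$. The first moment gives $h^0=\varphi^0$. Thus $h_{\leq L_0}=g\cdot\varphi_{\leq L_0}$, as required.
\end{proof}

We return to the perturbed signal $\varphi=f[1]$, with $L\geq L_1$.

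\begin{proposition}\label{prop.low}
On $\cG$, outside an event of probability at most $\Lambda^{-2}$:
\begin{enumerate}
\item[(i)] $\dist(\psi,\varphi_{\leq L_1})\leq\Lambda^C\|\Phi(\psi)-\Phi(\varphi_{\leq L_1})\|$ for every $\psi\in U_{L_1}$;
\item[(ii)] for $1\leq c\leq L_0$, the map $w\mapsto\big(T_{abc}(\varphi^a,\varphi^b,w)\big)_{a,b\leq L_1}$ on $H_c$ has least singular value at least $\Lambda^{-C}$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $x\in U_{L_1}$, let $\mathcal K(x)\in[0,\infty]$ be the least constant such that $\dist(\psi,x)\leq\mathcal K(x)\|\Phi(\psi)-\Phi(x)\|$ for all $\psi\in U_{L_1}$. We first show that $\mathcal K$ is finite almost everywhere.

Almost every $x$ has a three-dimensional orbit, satisfies Lemma~\ref{lem.unique}, and has $D\Phi(x)$ of corank three. Then $D\Phi(x)$ is injective on the normal space to the orbit. If $\psi$ is rotated to be as close as possible to $x$, then $\psi-x$ lies in that normal space. So the ratio $\dist(\psi,x)/\|\Phi(\psi)-\Phi(x)\|$ is bounded near the orbit. It is bounded on compact sets away from the orbit by Lemma~\ref{lem.unique}. It is bounded at infinity because $\|M_2(\psi)\|$ grows quadratically.

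The function $\mathcal K$ is semialgebraic by the Tarski--Seidenberg theorem~\cite{bcr}. Hence the set where it is infinite lies in a hypersurface, and elsewhere it satisfies a nontrivial equation $\sum_ip_i(x)\mathcal K(x)^i=0$ with polynomial coefficients. Cauchy's bound on the roots of a polynomial gives a nonzero polynomial $p$ such that
\begin{equation}\label{eq.semialg}
\mathcal K(x)\leq\frac{C(1+\|x\|)^C}{|p(x)|}.
\end{equation}

For (ii), consider the rows $(a,b)=(c+2i,c+2i+1)$ for $0\leq i\leq2c$. They involve disjoint pairs of frequencies, all at most $5L_0+1$. For each pair, the vectors $T_{abc}(x,y,\cdot)$ span $H_c$. So the determinant of these $d_c$ rows is a nonzero polynomial in $\varphi_{\leq L_1}$. On $\cG$, the least singular value is at least $\Lambda^{-C}$ times the absolute value of this determinant.

It remains to bound finitely many fixed nonzero polynomials from below. Let $p$ be one of them, of degree $k\geq1$. The component of degree $k$ in the Hermite expansion of $\zeta\mapsto p(x_0+\delta\zeta)$ has norm $c_p\delta^k$, where $c_p>0$ does not depend on $x_0$. The Carbery--Wright inequality~\cite{cw} states that $\PP(|F(\zeta)|\leq t\|F\|_2)\leq Ck\,t^{1/k}$ for every nonzero polynomial $F$ of degree at most $k$. Hence, for a suitable $C$, all our polynomials have absolute value at least $\Lambda^{-C}$ at $\varphi_{\leq L_1}$, with probability at least $1-\Lambda^{-2}$. Together with~\eqref{eq.semialg}, this proves (i) and (ii).
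\end{proof}

\section{Proofs of Theorems~\ref{thm.main} and~\ref{thm.sobolev}}\label{sec:proofs}

\subsection{Algorithm}

For $\psi\in U_L$, define a linear map on $U_L$ by
\[
\Gamma(\psi)w=\Big(w^0,\ \big(T_{abc}(\psi^a,\psi^b,w^c)\big)_{a,b,c\leq L}\Big).
\]
Both $\Gamma(f[1])f[r]$ and $d_n^{-1/2}P_n(\varphi)\varphi^n$ consist of coordinates of $\Phi(f)$. Given an estimate $\widehat\Phi$ of $\Phi(f)$, let $\widehat\gamma_r$ and $\widehat b_n$ be the resulting estimates of $\Gamma(f[1])f[r]$ and $P_n(\varphi)\varphi^n$. Let $\widehat\Phi_n$ and $\widehat M_{3,n}$ be the resulting estimates of $\Phi(\varphi_{\leq n})$ and $M_3(\varphi_{\leq n})$.

\begin{algorithm}
\caption{Frequency marching with corrections\label{alg}}
\begin{algorithmic}[1]
\State \textbf{Input:} an estimate $\widehat\Phi$ and a bound $\xi$ on its error.
\State \textbf{Start:} find $\psi\in U_{L_1}$ with $\|\Phi(\psi)-\widehat\Phi_{L_1}\|\leq2\xi$.
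\For{$n=L_1+1$ to $L$}
\State \textbf{Extend:} append to $\psi$ the vector $w\in H_n$ that minimizes $\|P_n(\psi)w-\widehat b_n\|$.
\State \textbf{Correct:} add to $\psi$ the $v\in\bigoplus_{L_1<\ell\leq n}H_\ell$ that minimizes $\|M_3(\psi)+DM_3(\psi)v-\widehat M_{3,n}\|$.
\EndFor
\State \textbf{Output:} $\widehat f[1]=\psi$ and, for $r\geq2$, the minimizer $\widehat f[r]$ of $\|\Gamma(\psi)w-\widehat\gamma_r\|$ over $w\in U_L$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop.alg}
There is $\kappa=\Lambda^C$ such that the following holds with probability at least $1-1/\Lambda$. Whenever $\|\widehat\Phi-\Phi(f)\|\leq\xi\leq\kappa^{-17}$, and for any valid choice of the starting point, every least-squares problem in Algorithm~\ref{alg} has a unique solution, and
\[
\dist(\widehat f,f)\leq\kappa^7\xi .
\]
\end{proposition}

\begin{proof}
Assume the conclusions of Propositions~\ref{prop.linear} and~\ref{prop.low}. The map $\Gamma(\varphi)$ is block diagonal in $c$. So $\cG$ and Proposition~\ref{prop.low}(ii) give $\sigma_{\min}(\Gamma(\varphi))\geq\Lambda^{-C}$. Choose $\kappa=\Lambda^C\geq\Lambda^2$ so large that:
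\begin{itemize}
\item $\kappa$ bounds the constants in~\eqref{eq.linear} and in Proposition~\ref{prop.low}(i);
\item $P_n(\varphi)$ and $\Gamma(\varphi)$ have least singular value at least $1/\kappa$;
\item on the ball of radius $5\Lambda$, the maps $P_n$, $\Gamma$ and $DM_3$ have norm and Lipschitz constant at most $\kappa$.
\end{itemize}
All these properties are preserved when $f$ is rotated. By Proposition~\ref{prop.low}(i), we may rotate $f$ so that the starting point satisfies $\|\psi-\varphi_{\leq L_1}\|\leq3\kappa\xi$. The algorithm never changes these components.

We show by induction that after round $n$,
\begin{equation}\label{eq.induct}
\|\psi-\varphi_{\leq n}\|\leq\kappa^4\xi .
\end{equation}
Assume this for $n-1$. Then $P_n(\psi)$ is within $\kappa^5\xi$ of $P_n(\varphi)$, so its least singular value is at least $1/(2\kappa)$. The true component $\varphi^n$ has residual at most $4\Lambda\kappa^5\xi+\Lambda\xi\leq\kappa^6\xi$ in the extension step. After that step, the error $\Delta=\psi-\varphi_{\leq n}$ therefore satisfies $\|\Delta\|\leq\kappa^8\xi$.

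Write $\Delta=\Delta'+\Delta''$ with $\Delta'=\Delta_{\leq L_1}$. On vectors supported above $L_1$, inequality~\eqref{eq.linear} shows that $DM_3(\psi)$ has least singular value at least $1/\kappa-\kappa\|\Delta\|\geq1/(2\kappa)$. By Taylor's formula at $\psi$, the choice $v=-\Delta''$ in the correction step has residual at most
\[
\xi+\kappa\|\Delta'\|+\kappa\|\Delta\|^2\leq\xi+3\kappa^2\xi+\kappa^{17}\xi^2\leq4\kappa^2\xi .
\]
So the minimizer is within $8\kappa^3\xi$ of $-\Delta''$. The error after the correction is at most $3\kappa\xi+8\kappa^3\xi\leq\kappa^4\xi$, which proves~\eqref{eq.induct}.

In the last step, $\Gamma(\psi)$ is within $\kappa^5\xi$ of $\Gamma(\varphi)$, so its least singular value is at least $1/(2\kappa)$. The residuals of the true shells have joint norm at most $\xi+4\Lambda\kappa^5\xi$. Hence the total error is at most $\kappa^7\xi$.
\end{proof}

\subsection{The stability theorems}

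\begin{proof}[Proof of Theorem~\ref{thm.main}]
Assume the conclusions of Propositions~\ref{prop.linear}, \ref{prop.low} and~\ref{prop.alg}. Let $f'\in V_L$ and $\xi=\|\Phi(f')-\Phi(f)\|$.

Suppose first that $\xi\leq\kappa^{-17}$. Run Algorithm~\ref{alg} with $\widehat\Phi=\Phi(f')$, starting from $f'[1]_{\leq L_1}$. Each least-squares problem has a unique solution, and $f'$ supplies a solution with zero residual. So the output is $f'$, and $\dist(f',f)\leq\kappa^7\xi$.

Suppose next that $\xi>\kappa^{-17}$. We have
\[
\|f'\|^2=\tr M_2(f')\leq\|f\|^2+\xi\sqrt{\dim V_L}\leq16\Lambda^2+\Lambda^2\xi .
\]
Therefore $\dist(f,f')\leq\|f\|+\|f'\|\leq8\Lambda+\Lambda\sqrt\xi\leq\Lambda^C\xi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sobolev}]
The perturbation has expected squared $W^s$ norm $\sum_\ell d_\ell(1+\ell)^{-4}<\infty$, so $f\in W^s$ almost surely.

For $L\geq L_1$, let $f_L$ be the truncation of $f$ to $\ell\leq L$ and $r\leq\min(R,L)$. Put $\Lambda=(1+L)^{s+2}$ and $\delta=1/\Lambda$. Every perturbed coefficient of $f_L$ has variance at least $\delta^2$. So $f_L$ has the law of a $\delta$-perturbation, in the first shell, of an independent Gaussian signal whose mean squared norm is bounded uniformly in $L$. That signal has norm greater than $\Lambda$ with probability $O(\Lambda^{-2})$. Conditioning on it, we see that the conclusion of Theorem~\ref{thm.main} fails for $f_L$ with probability $O(1/\Lambda)$. These probabilities are summable in $L$. By the Borel--Cantelli lemma, almost surely, for all large $L$ and all square-integrable $f'$,
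\[
\dist(f_L,f'_L)\leq(1+L)^{p}\,\|\Phi(f)-\Phi(f')\|,\qquad p=C(s+2).
\]
Letting $L\to\infty$ proves (i).

For (ii), put $\xi=\|\Phi(f)-\Phi(f')\|$. Adding the truncation errors gives, for all large $L$,
\[
\dist(f,f')\leq(1+L)^p\xi+(\|f\|_s+\rho)L^{-s}.
\]
For small $\xi>0$, take $L=\lceil\xi^{-1/(p+s)}\rceil$. For the remaining values of $\xi>0$, use $\dist(f,f')\leq\|f\|+\rho$. This proves (ii) with $\alpha=s/(p+s)$.
\end{proof}

\section{Orbit recovery with a missing wedge}\label{sec:wedge}

\begin{proof}[Proof of Theorem~\ref{thm.wedge}(i)]
We may assume that $\theta<90^\circ$. Let $\Omega^\circ=\{x\in S^2:|x_3|<|x_1|\tan\theta\}$, and let $e_1,e_2,e_3$ be the standard basis of $\R^3$.

We first show that any three points $u_1,u_2,u_3\in S^2$ can be rotated into $\Omega^\circ$ together. Rotate $u_1$ to the tilt axis $e_2$. Those of $u_2,u_3$ that are not parallel to $e_2$ project to lines in the $(x_1,x_3)$ plane. Two lines make an angle of at most $90^\circ$. So after a rotation about $e_2$, these lines are within $45^\circ$ of the $x_1$ axis, and the corresponding points lie in $\Omega^\circ$. A small rotation about $e_3$ keeps them there and moves $\pm e_2$ into $\Omega^\circ$.

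Let $\omega(u_1,u_2,u_3)$ be the Haar measure of the open set of rotations that take all three points into $\Omega^\circ$. The function $\omega$ is positive, and it is lower semicontinuous by Fatou's lemma. It thus has a positive minimum, which we call $c_\theta^2$.

Let $F$ be a square-integrable rotation-invariant function on $(S^2)^k$, with $k\leq3$. Averaging the indicator of $\Omega_\theta^k$ over rotations gives
\begin{equation}\label{eq.mask}
\int_{\Omega_\theta^k}|F|^2=\int_{(S^2)^k}|F(u)|^2\,\PP_g\big(gu_1,\dots,gu_k\in\Omega_\theta\big)\,du\ \geq\ c_\theta^2\int_{(S^2)^k}|F|^2 .
\end{equation}
For each choice of $k$ shells, $M_k(f)-M_k(f')$ is such a function. Its restriction to $\Omega_\theta^k$ is the corresponding part of $\Phi_\theta(f)-\Phi_\theta(f')$. Summing over the shells and over $k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.wedge}(ii)]
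No orthonormal frame lies in $\Omega_\theta$. Otherwise, summing $x_3^2\leq x_1^2\tan^2\theta$ over its three vectors would give $1\leq\tan^2\theta$. By compactness, there is $r_0>0$ such that for every rotation $g$, some $ge_k$ is at distance greater than $r_0$ from $\Omega_\theta$.

Choose a smooth odd function $\chi\neq0$ on $[-1,1]$ that is nonnegative on $[0,1]$. Take its support so close to $\pm1$ that $\chi(x\cdot e)$ vanishes outside the caps of radius $r_0$ about $\pm e$. Set
\[
f[k](x)=\chi(x\cdot e_k),\qquad k=1,2,3 .
\]
The mirror image of $f$ is $f'=-f$. The component $f^1[k]$ is a positive multiple of $x\cdot e_k$, and $T_{111}$ is a nonzero multiple of the determinant. Hence $M_3(f)\neq0$, and $M_3(f')=-M_3(f)\neq M_3(f)$.

Let $k(g)$ be the least $k$ such that $ge_k$ is at distance greater than $r_0$ from $\Omega_\theta$. Let $D_k$ be the rotation by $180^\circ$ about $e_k$. Since $\Omega_\theta=-\Omega_\theta$, the value $k(g)$ does not change when $g$ is multiplied on the right by any $D_k$. So the map $g\mapsto\tilde g=gD_{k(g)}$ preserves Haar measure.

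For $i\neq k(g)$ we have $(\tilde g\cdot f)[i]=-(g\cdot f)[i]$. For $i=k(g)$ both sides vanish on $\Omega_\theta$. Thus $\Pi_\theta(\tilde g\cdot f)=\Pi_\theta(g\cdot f')$ for every $g$, and the two laws agree.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor.samples}]
Let $\mathrm{Id}$ be the identity tensor on $\Pi_\theta V_L$, and let $S(y)$ be the sum of the three placements of $y$ in $y\otimes\mathrm{Id}$. For an observation $y$ from~\eqref{eq:mra}, the statistics
\[
y,\qquad y^{\otimes2}-\sigma^2\mathrm{Id},\qquad y^{\otimes3}-\sigma^2S(y)
\]
have expectations $\Pi_\theta^{\otimes k}M_k(f)$ for $k=1,2,3$. When $\|f\|\leq4\Lambda$, their expected squared norms are at most $\Lambda^C(1+\sigma)^6$.

By~\eqref{eq.mask}, the map $\Pi_\theta^{\otimes k}$ has least singular value at least $c_\theta$ on invariant tensors. Averaging over the observations and solving a least-squares problem therefore gives an estimate $\widehat\Phi$ with
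\[
\E\|\widehat\Phi-\Phi(f)\|^2\leq\frac{\Lambda^C(1+\sigma)^6}{c_\theta^2\,m}.
\]
Take $\xi=\epsilon\kappa^{-17}$. For $m$ as in the statement, Markov's inequality gives $\|\widehat\Phi-\Phi(f)\|\leq\xi$ with probability at least $1-1/\Lambda$. Proposition~\ref{prop.alg} then gives $\dist(\widehat f,f)\leq\epsilon$.

The map $\Phi$ is $\Lambda^3$-Lipschitz on the ball of radius $5\Lambda$. So a starting point for Algorithm~\ref{alg} can be found by searching a grid that is $\xi\Lambda^{-3}$-dense in that ball of $U_{L_1}$. Since $\dim U_{L_1}$ is an absolute constant, the grid has $(\Lambda/\epsilon)^C$ points. All other steps are linear least-squares problems of polynomial size.
\end{proof}

\begin{thebibliography}{99}

\bibitem{abbe} E.~Abbe, J.~M. Pereira and A.~Singer, \emph{Estimation in the group action channel}, IEEE International Symposium on Information Theory, 2018.

\bibitem{anderson} T.~W. Anderson, \emph{The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities}, Proc. Amer. Math. Soc. 6 (1955), 170--176.

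\bibitem{projections} A.~Balanov, T.~Bendory and D.~Edidin, \emph{Group-invariant moments under tomographic projections}, arXiv:2604.08330.

\bibitem{cryoem} A.~Balanov, T.~Bendory, D.~Edidin, J.~Katz, S.~Kreymer and N.~Sharon, \emph{Provable method of moments for cryo-EM}, arXiv:2610.17892.

\bibitem{bandeira} A.~S. Bandeira, B.~Blum-Smith, J.~Kileel, J.~Niles-Weed, A.~Perry and A.~S. Wein, \emph{Estimation under group actions: recovering orbits from invariants}, Appl. Comput. Harmon. Anal. 66 (2023), 236--319.

\bibitem{barnett} A.~Barnett, L.~Greengard, A.~Pataki and M.~Spivak, \emph{Rapid solution of the cryo-EM reconstruction problem by frequency marching}, SIAM J. Imaging Sci. 10 (2017), 1170--1195.

\bibitem{bekk} T.~Bendory, D.~Edidin, J.~Katz and S.~Kreymer, \emph{Orbit recovery for spherical functions}, arXiv:2508.02674.

\bibitem{bcr} J.~Bochnak, M.~Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

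\bibitem{cw} A.~Carbery and J.~Wright, \emph{Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$}, Math. Res. Lett. 8 (2001), 233--248.

\bibitem{fan} Z.~Fan, R.~R. Lederman, Y.~Sun, T.~Wang and S.~Xu, \emph{Maximum likelihood for high-noise group orbit estimation and single-particle cryo-EM}, Ann. Statist. 52 (2024), 52--77.

\bibitem{hsy} B.~R. Hunt, T.~Sauer and J.~A. Yorke, \emph{Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces}, Bull. Amer. Math. Soc. 27 (1992), 217--238.

\bibitem{kakarala} R.~Kakarala, \emph{The bispectrum as a source of phase-sensitive invariants for Fourier descriptors: a group-theoretic approach}, J. Math. Imaging Vision 44 (2012), 341--353.

\bibitem{lm} A.~Liu and A.~Moitra, \emph{Algorithms from invariants: smoothed analysis of orbit recovery over $SO(3)$}, arXiv:2106.02680.

\bibitem{lovett} S.~Lovett, \emph{The analytic rank of tensors and its applications}, Discrete Analysis (2019), Paper No.~7.

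\bibitem{mathe} J.~Mathe, A.~Myers, S.~Mataigne and N.~Miolane, \emph{bispectrum: Selective $G$-bispectra made practical}, arXiv:2605.07270.

\bibitem{vershynin} R.~Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.

\bibitem{weicht} T.~Weicht and A.~S. Wein, \emph{Beyond frequency marching: orbit recovery in dihedral and projected multireference alignment}, arXiv:2606.11701.

\end{thebibliography}

\end{document}
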